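\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dg}{\Delta_\gamma}
\newcommand{\Ds}{\Delta^*_\gamma}
\newcommand{\Ndim}{\mbox{\rm N-dim}}
\newcommand{\fat}{\mathrm{fat}}

\title{Generalized Sauer Lemmas for the Margin Natarajan Dimension:\\
Sharper Bounds and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guermeur's generalized Sauer lemma bounds the sup-norm metric entropy of a
$Q$-category margin classifier on $n$ points by roughly $d\ln^2(nQ)$, where $d$
is the margin Natarajan dimension. We replace this with
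$d\ln Q\,\ln^{1+1/k}(en/d)$, for any covering radius larger than $2k-1$ times the
scale of the dimension. The dependence on $Q$ is optimal. We then prove that the
exponent of $\ln n$ cannot be brought down to $1$, however large the ratio of the
two scales. This holds even for real-valued classes, and shows that the extra
logarithmic factor in the inequality of Rudelson and Vershynin cannot be removed.
\end{abstract}

\section{Introduction}

A guaranteed risk for a large margin classifier is usually derived in two steps.
The risk is first bounded by means of a covering number. A generalized Sauer lemma
then bounds the logarithm of that number, the metric entropy, by means of a
combinatorial dimension. For classifiers with values in $\mathbb{R}^Q$, Guermeur
\cite{Gue07a,Gue07b} carried out the second step with the margin Natarajan
dimension $d$. On $n$ points, his bound has order $d\ln(nQ)\ln(nQ/d)$. The theory
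is developed further in \cite{Gue20}. The two logarithms are inherited from the
real-valued lemma of Alon et al.\ \cite{ABCH97}, whereas one is enough for classes
with values in $\{1,\dots,Q\}$ \cite{HL95}.

More is known about real-valued classes. Let $d$ be the fat-shattering dimension
with margin $\tau$, and let $\epsilon$ be the covering radius. Rudelson and
Vershynin \cite{RV06} bounded the entropy by $O(d\ln^{1+\rho}(en/d))$ when
$\epsilon/\tau\ge C/\rho$, and asked whether the exponent can be $1$. Aiyer et al.\
\cite{AMMSW26} recently obtained $O(d\ln^2n)$ as soon as $\epsilon>\tau$, and
showed that the exponent $2$ is needed when $\epsilon<2\tau$ (see also
\cite{AHMW26}). For $\epsilon>4\tau$ they obtained $O(\ln n)$, with a constant that
depends on $d$. This answers the question for a fixed class. It does not decide
whether the analogue of Sauer's bound, $O(d\ln n)$, holds at some constant ratio
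$\epsilon/\tau$.

This paper improves the multi-class lemma and shows what cannot be improved. We
first prove that the fat-shattering dimension of the margin functions exceeds the
margin Natarajan dimension, at the same scale, by a factor $O(\ln Q)$ at most. We
deduce a Sauer lemma that is linear in $\ln Q$, and in which $\ln n$ has exponent
$1+1/k$ when $\epsilon>(2k-1)\tau$. In the other direction, for every ratio
$\epsilon/\tau$ we construct classes with entropy at least $(d\ln n)^{1+c}$, where
$c>0$ depends only on the ratio. The bound $O(d\ln n)$ is therefore false, both for
the margin Natarajan dimension and for the fat-shattering dimension. To our
knowledge, no lower bound of this kind was available beyond the ratio $2$.

Section~\ref{sec:basic} recalls the framework and the result to be improved.
Section~\ref{sec:dim} compares the two dimensions, and Section~\ref{sec:cover}
establishes the new Sauer lemma. The lower bounds are the subject of
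Section~\ref{sec:lower}.

\section{Capacity measures of large margin $Q$-category classifiers}
\label{sec:basic}

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, which may
differ from one occurrence to the next. Throughout, $Q\ge3$, $\G$ is a nonempty
class of functions from $\X$ into $\mathbb{R}^Q$, and $0<\tau\le\gamma$.

\begin{definition}[Margin operators \cite{Gue07a}]
For $g\in\G$ and $c\in[Q]$, let
$$
\Delta g_c=\tfrac12\Big(g_c-\max_{l\ne c}g_l\Big),\qquad
\Delta^*g_c=\mathrm{sign}(\Delta g_c)\,\max_l\Delta g_l .
$$
The functions $\Dg g_c$ and $\Ds g_c$ are their truncations to $[-\gamma,\gamma]$.
\end{definition}

Let $\kappa$ be a \emph{top label} of $g$ at $x$, that is, an index of a largest
component of $g(x)$, and let $a=\Dg g_\kappa(x)\ge0$. The vector $\Ds g(x)$ equals
$a$ at $\kappa$ and $-a$ elsewhere. The largest component of $\Dg g(x)$ outside
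$\kappa$ is $-a$. Hence two distinct components of either vector have a nonpositive
sum, and
\begin{equation}\label{eq:star}
\Ds g_c(x)=-\max_{l\ne c}\Dg g_l(x).
\end{equation}

\begin{definition}[Covering numbers]
For $n$ points $x_1,\dots,x_n$ of $\X$, consider the pseudo-metric
$\max_i\|f(x_i)-f'(x_i)\|_\infty$. We denote by $\N(\epsilon,\Ds\G,n)$ the supremum,
over the choice of the points, of the least number of open balls of radius
$\epsilon$ that cover $\Ds\G$. We write $\N^{(p)}$ when the centers must belong to
$\Ds\G$.
\end{definition}

The triangle inequality gives
$\N^{(p)}(2\epsilon,\Ds\G,n)\le\N(\epsilon,\Ds\G,n)$. It is convenient to define
both dimensions in the same language.

\begin{definition}[Tests and shattering]
A \emph{test} is a pair $(T^+,T^-)$ of disjoint subsets of $\G$, called its sides.
A family of tests is \emph{shattered} by $A\subset\G$ if, for every choice of one
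side of each test, some element of $A$ lies in all the chosen sides. The empty
family is shattered by every nonempty $A$.
\end{definition}

\begin{definition}[Margin Natarajan dimension \cite{Gue07a}]
For $x\in\X$, $c\ne l$ and $b\ge0$, the \emph{Natarajan test} $\mathsf N(x,c,l,b)$
has sides
$$
\{g:\Dg g_c(x)\ge\tau+b\}\quad\text{and}\quad\{g:\Dg g_l(x)\ge\tau-b\}.
$$
The largest size of a family of such tests shattered by $\G$ is
$\Ndim(\Dg\G,\tau)$.
\end{definition}

This agrees with the definition of \cite{Gue07a}. A negative bias is removed by
exchanging $c$ and $l$. Moreover, two tests at the same point are never shattered,
because their first sides are disjoint or nested.

\begin{definition}[Fat-shattering dimension \cite{ABCH97}]
For $x\in\X$, $c\in[Q]$ and $b\in\mathbb{R}$, the \emph{cut} $\mathsf T(x,c,b)$ has
sides
$$
\{g:\Ds g_c(x)\ge b+\tau\}\quad\text{and}\quad\{g:\Ds g_c(x)\le b-\tau\}.
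$$
The largest size of a family of cuts shattered by $\G$ is $\fat_\tau(\Ds\G)$. For a
class $F$ of real-valued functions, $\fat_\tau(F)$ is defined likewise, with sides
$\{f(x)\ge b+\tau\}$ and $\{f(x)\le b-\tau\}$.
\end{definition}

Let $R(g)$ be the probability of error of $g$, and let $R_{\gamma,s_m}(g)$ be the
proportion of an i.i.d.\ $m$-sample on which its margin is less than $\gamma$.
Theorem~1 of \cite{Gue07a} states that with probability at least $1-\delta$, for
all $g\in\G$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:risk}
R(g)\le R_{\gamma,s_m}(g)+
\sqrt{\frac2m\Big(\ln\big(2\N^{(p)}(\gamma/4,\Ds\G,2m)\big)
+\ln\frac{2}{\gamma\delta}\Big)}+\frac1m .
\end{equation}
The main result there, Theorem~2, is that for $d=\Ndim(\Dg\G,\gamma/24)\le2m$,
\begin{equation}\label{eq:old}
\N^{(p)}(\gamma/4,\Ds\G,2m)<
2\big(288\,mQ^2(Q-1)\big)^{\lceil d\log_2(23emQ(Q-1)/d)\rceil}.
\end{equation}

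We use two classical tools. The first is Sauer's lemma \cite{Sau72}, in the
following form. Since $\sum_{j\le t/10}\binom tj\le2^{0.47t}$, a family of more than
$2^{0.47t}$ subsets of a $t$-element set shatters more than $t/10$ elements.

The second is Pajor's counting argument \cite{Paj85}. Fix a finite collection of
tests, and let $\Phi(A)$ be the number of its subfamilies shattered by $A$. For
every test in the collection,
\begin{equation}\label{eq:pajor}
\Phi(A\cap T^+)+\Phi(A\cap T^-)\le\Phi(A).
\end{equation}
Indeed, a family counted on the left does not contain that test, and a family
counted twice remains shattered by $A$ when the test is added to it.

\section{Bounding the fat-shattering dimension in terms of the margin Natarajan
dimension}
\label{sec:dim}

In this section and the next, $d$ is any integer with
$d\ge\max\{1,\Ndim(\Dg\G,\tau)\}$.

\begin{theorem}\label{thm:dim}
$\fat_\tau(\Ds\G)\le C\,d\ln Q$.
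\end{theorem}

Cuts with $b\ge0$ define the margin Graph dimension \cite{Gue20}. The theorem thus
contains a scale-sensitive version of the comparison between the Graph and
Natarajan dimensions in \cite{BCHL95}. The new difficulty is that a function on the
lower side of a cut may owe its small margin to any competing label. Two functions
with different competitors need not be separated by a Natarajan test.

The order $d\ln Q$ is optimal. Take $\lfloor\log_2(Q-1)\rfloor$ points, and give
each subset $S$ of them its own label $c_S\ne1$. Let $g_S$ have one component equal
to $2\gamma$ and the others equal to $0$, the top label being $c_S$ on $S$ and $1$
elsewhere. The cuts $\mathsf T(x,1,0)$ are shattered. A Natarajan test with two
nonempty sides has a side consisting of a single function, so the margin Natarajan
dimension is $1$. It remains to take the product of $d$ copies of this class on
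disjoint domains.

The proof of the theorem rests on three lemmas. The \emph{outer side} of
$\mathsf T(x,c,b)$ is its upper side if $b\ge0$, and its lower side otherwise. The
other side is the \emph{inner side}.

\begin{lemma}\label{lem:outer}
Let $g$ be on the outer side of $\mathsf T(x,c,b)$, with top label $\kappa$ at $x$.
Then $\Dg g_\kappa(x)\ge\tau+|b|$, and every $g'$ on the inner side satisfies
$\Dg g'_l(x)\ge\tau-|b|$ for some $l\ne\kappa$.
\end{lemma}

\begin{proof}
The first claim holds because $|\Ds g_c(x)|\ge\tau+|b|$. If $b\ge0$, then
$\kappa=c$ and $\Ds g'_\kappa(x)\le|b|-\tau$. If $b<0$, then $\kappa\ne c$ and
$\Ds g'_\kappa(x)\le-\Ds g'_c(x)\le|b|-\tau$. In both cases (\ref{eq:star}) gives
the second claim.
\end{proof}

Given distinct points $x_1,\dots,x_n$, say that $g$ \emph{follows}
$\kappa\in[Q]^n$ if $\Dg g_c(x_i)<\tau$ whenever $c\ne\kappa_i$. The next lemma is
a multi-class form of the disambiguation argument of \cite{AHHM21}.

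\begin{lemma}\label{lem:labels}
Let $n\ge d$ and let $s\ge2$ be real. There is a set $\mathcal K\subset[Q]^n$ such
that every $g\in\G$ follows an element of $\mathcal K$, and
$$
\ln|\mathcal K|\le s\,d\ln(enQ^2/d)+3n2^{-s}.
$$
\end{lemma}

\begin{proof}
Let $\Phi$ count the shattered families of tests $\mathsf N(x_i,c,l,0)$, so that
$\Phi(\G)\le(enQ^2/d)^d$. Fix $i$ and $A\subset\G$, and put
$A_c=\{g\in A:\Dg g_c(x_i)\ge\tau\}$. A family shattered by some $A_c$ contains no
test at $x_i$. If it is shattered by $A_{c_1},\dots,A_{c_j}$, then $A$ shatters it,
as well as its $j-1$ extensions by the tests $\mathsf N(x_i,c_1,c_t,0)$,
$2\le t\le j$. Hence $\sum_c\Phi(A_c)\le\Phi(A)$. Rank the labels by decreasing
$\Phi(A_c)$, breaking ties by index. The label of rank $j$ then satisfies
$\Phi(A_c)\le\Phi(A)/j$.

Given $g$, start from $A=\G$ and process $i=1,\dots,n$ in order. If $g\in A_c$ for
a label $c$ of rank $j\ge2$, set $j_i=j$ and replace $A$ with $A_c$. Otherwise set
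$j_i=1$ and keep $A$. In both cases let $\kappa_i$ be the label of rank $j_i$. Then
$g$ follows $\kappa$, and the sequence $(j_i)$ determines $\kappa$. Since $A$
always contains $g$, we have $\prod_ij_i\le\Phi(\G)$. The number of such sequences
is at most
$$
\sum_{j_1,\dots,j_n\ge1}\Big(\frac{\Phi(\G)}{j_1\cdots j_n}\Big)^s
=\Phi(\G)^s\Big(\sum_{j\ge1}j^{-s}\Big)^n
\le\Phi(\G)^s(1+3\cdot2^{-s})^n ,
$$
which proves the lemma.
\end{proof}

The third lemma deals with the competing labels.

\begin{lemma}\label{lem:hidden}
There is an absolute constant $C_0$ with the following property. Let
$n\ge C_0d\ln Q$, and let a map $w_S:S\to[Q]$ be given for each $S\subset[n]$. Then
there are $I\subset[n]$ with $|I|>d$ and $w:I\to[Q]$ such that, for every
$U\subset I$, some $S$ satisfies $S\cap I=U$ and $w_S=w$ on $U$.
\end{lemma}

\begin{proof}
Put $t=20d$ and take $C_0$ large enough that $n\ge4t$. A \emph{cell} is a family
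$\{S\supset U:w_S|_U=w\}$, where $|U|\le t$ and $w:U\to[Q]$. There are at most
$(enQ/t)^t$ cells. Call a member $S$ of a cell \emph{lonely} in that cell if
$|S\cap S'|>n/80$ for all members $S'$ of the cell.

Two subsets of $\{0,1\}^n$ at Hamming distance at least $a$ have densities whose
product is at most $e^{-a^2/n}$. This follows from the bounded differences
inequality \cite{McD89}, applied to both tails of the distance to one of the sets.
The lonely members of a cell are at distance more than $n/80$ from the family of
their complements, so their density is at most $e^{-n/12800}$. For $C_0$ large,
$(enQ/t)^te^{-n/12800}<1/2$. Hence some $S_0$ with $|S_0|\ge n/2$ is lonely in no
cell. For each $U\subset S_0$ with $|U|\le t$, we can therefore fix $S_U\supset U$
such that
$$
w_{S_U}=w_{S_0}\text{ on }U,\qquad|S_U\cap S_0|\le n/80 .
$$

Draw a uniform $t$-element subset $T$ of $S_0$, then a uniform subset $U$ of $T$,
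and put $Z=(T\setminus U)\cap S_U$. Given $U$, the set $T\setminus U$ is a uniform
subset of size $t-|U|$ of $S_0\setminus U$, and $|S_0\setminus U|\ge n/4$. Thus
$\E|Z|\le t/20$. By Markov's inequality, there is a $T$ for which at least
$2^{t-1}$ sets $U$ have $|Z|\le t/10$. At least $2^{0.53t-1}>2^{0.47t}$ of these
share the same $Z$. By Sauer's lemma they shatter a set $I\subset T$ with
$|I|>2d$. They are all disjoint from $Z$, so $I$ is too. Each of them thus
satisfies $S_U\cap I=U\cap I$, and $w=w_{S_0}|_I$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Three cuts at the same point cannot be shattered. Their labels would have to be
distinct. A function below the cut of smallest bias and above the other two would
then have two components of $\Ds g(x)$ larger than a third, which is impossible. It
therefore suffices to exclude a shattered family of cuts $\mathsf T(x_i,c_i,b_i)$,
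$i\in[n]$, at distinct points, with $n\ge Cd\ln Q$.

For $C$ large, Lemma~\ref{lem:labels} with $s=4$ gives $|\mathcal K|\le2^{n/2}$.
So the functions following some $\kappa$ realize at least $2^{n/2}$ of the $2^n$
choices of sides. By Sauer's lemma they shatter $n'>n/10$ of the cuts, say the
first $n'$. For $S\subset[n']$, choose $g_S$ that follows $\kappa$, lies on the
inner side for $i\in S$, and lies on the outer side for $i\in[n']\setminus S$.

By Lemma~\ref{lem:outer}, for $i\notin S$ the top label of $g_S$ at $x_i$ is
$\kappa_i$, and $\Dg g_{S,\kappa_i}(x_i)\ge\tau+|b_i|$. The same lemma, applied to
$g_\emptyset$ and $g_S$, gives for $i\in S$ a label $w_S(i)\ne\kappa_i$ with
$\Dg g_{S,w_S(i)}(x_i)\ge\tau-|b_i|$. Lemma~\ref{lem:hidden} now provides more than
$d$ shattered tests $\mathsf N(x_i,\kappa_i,w(i),|b_i|)$, a contradiction.
\end{proof}

\section{Bounding the metric entropy}
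\label{sec:cover}

We can now state the improved form of (\ref{eq:old}).

\begin{theorem}[Generalized Sauer lemma]\label{thm:cover}
Let $k\ge1$ and $n\ge d$ be integers, let $0<\beta\le\tau$, and put
$$
\epsilon=(2k-1)\tau+\beta,\qquad L=\ln\frac{en\gamma}{d\beta}.
$$
Then both of the following bounds hold:
\begin{align}
\ln\N(\epsilon,\Ds\G,n)&\le C\,d\,(\ln Q)^{1-1/k}\,(L+\ln Q)^{1+1/k},
\label{eq:a}\\
\ln\N(\epsilon,\Ds\G,n)&\le C\,d\,\ln Q\;L^{1+1/k}.\label{eq:b}
\end{align}
\end{theorem}

The first bound never exceeds $Cd(L+\ln Q)^2$. The second is linear in $\ln Q$,
which is optimal: the class realizing all $Q^d$ labelings of $d$ points with margin
$\gamma$ has entropy $d\ln Q$ for every $\epsilon\le\gamma$.

Put $\theta=\tau/\lceil\tau/\beta\rceil\in[\beta/2,\beta]$,
$\Gamma=\theta\mathbb Z\cap[-\gamma,\gamma]$ and $J=|\Gamma|\le5\gamma/\beta$. Let
$Z\subset\X\times[Q]$ be finite, with $|Z|\ge d$. A \emph{box} is the set of
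$g\in\G$ for which each $\Ds g_c(x)$, $(x,c)\in Z$, lies in a prescribed open
interval with endpoints in $\theta\mathbb Z$ and length at most $2\epsilon$. Let
$\Phi$ count the shattered families of cuts $\mathsf T(x,c,b)$ with $(x,c)\in Z$
and $b\in\Gamma$. There are $|Z|J$ such cuts, so Theorem~\ref{thm:dim} gives
\begin{equation}\label{eq:phi}
\ln\Phi(\G)\le C\,d\ln Q\,\ln(e|Z|J/d).
\end{equation}

The next lemma trades scale for a smaller exponent by iterating a tail inequality,
an idea due to Rudelson and Vershynin \cite{RV06}. We apply it directly to covers,
and we allow a second counting function to supply the first step.

\begin{lemma}\label{lem:box}
Let $\Theta$ be a nonnegative, nondecreasing function on the subsets of $\G$, at
least $1$ on nonempty sets. Let $q\ge1$. Suppose that for every $A\subset\G$ and
each of the above cuts, one of the sets $A\cap T^\pm$ is a union of at most $q$
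sets $B$ with $\Theta(B)\le\Theta(A)/2$. Let $p\ge1$ and $\lambda>0$ satisfy
$\lambda p^{k-1}\ge\ln(4|Z|/d)$, and put $p'=(\lambda+\ln q)/\ln2$. Then $\G$ is
covered by $N$ boxes, where
$$
\ln N\le p\ln\Phi(\G)+p'\ln\Theta(\G)+Cd\ln(e|Z|J/d).
$$
\end{lemma}

\begin{proof}
Membership in a box depends only on how the values $\Ds g_c(x)$, $(x,c)\in Z$,
compare with the points of $\Gamma$. So it suffices to cover a set $F\subset\G$ of
at most $(2J+1)^{|Z|}$ representatives. We show that for every nonempty
$A_0\subset F$, some box contains at least the fraction
$$
\varrho=\tfrac12\,\Phi(\G)^{-p}\,\Theta(\G)^{-p'}(e|Z|J/d)^{-d}
$$
of $A_0$. Greedy covering then uses at most $(1+\ln|F|)/\varrho$ boxes. This is
enough, since $1+\ln|F|\le3|Z|J\le3(e|Z|J/d)^d$.

Choose a nonempty $A\subset A_0$ that maximizes
$|A|\,\Phi(A)^{-p}\,\Theta(A)^{-p'}$. Then
$|A|\ge|A_0|\,\Phi(\G)^{-p}\,\Theta(\G)^{-p'}$. Let $\mu$ be the uniform
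distribution on $A$. By maximality, every $B\subset A$ satisfies
$$
\mu(B)\le\big(\Phi(B)/\Phi(A)\big)^{p}\,\big(\Theta(B)/\Theta(A)\big)^{p'},
$$
and both ratios are at most $1$. The hypothesis on $\Theta$ and (\ref{eq:pajor})
give, for each cut,
\begin{equation}\label{eq:tails}
\min\{\mu(T^+),\mu(T^-)\}\le q2^{-p'}=e^{-\lambda},\qquad
\mu(T^+)^{1/p}+\mu(T^-)^{1/p}\le1 .
\end{equation}
These inequalities also hold for $b\in\theta\mathbb Z\setminus\Gamma$, where one
side is empty.

Fix $(x,c)\in Z$ and write $Y=\Ds g_c(x)$. Let $a$ be the largest element of
$\theta\mathbb Z$ with $\mu(Y\le a)\le e^{-\lambda}$. The first inequality in
(\ref{eq:tails}) gives $\mu(Y\ge a+\theta+2\tau)\le e^{-\lambda}$. Next, if
$a'\in\theta\mathbb Z$ and $\mu(Y\ge a')\le\omega\le1$, the second inequality gives
$$
\mu(Y\ge a'+2\tau)\le\big(1-(1-\omega)^{1/p}\big)^p\le\omega^p .
$$
The same holds for the lower tail. After $k-1$ such steps on each side, we have an
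open interval of length $2(2k-1)\tau+\theta\le2\epsilon$ that misses $Y$ with
probability at most $2e^{-\lambda p^{k-1}}\le d/(2|Z|)$.

By Markov's inequality, at least half of the elements of $A$ miss at most $d$ of
these $|Z|$ intervals. Each such element lies in a box obtained by replacing at
most $d$ intervals with intervals $(b-\theta,b+\theta)$, $b\in\Gamma$. There are at
most $(e|Z|J/d)^d$ boxes of this form, so one of them contains at least the
fraction $\varrho$ of $A_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $x_1,\dots,x_n$. To prove (\ref{eq:a}), take
$Z=\{x_1,\dots,x_n\}\times[Q]$, so that the image of a box under $\Ds$ lies in an
open ball of radius $\epsilon$. Let $\Theta$ count the shattered families of
Natarajan tests at these points with biases in $\Gamma$. Then
$$
\ln\Theta(\G)\le d\ln(enQ^2J/d)\le Cd(L+\ln Q).
$$

We check the hypothesis of Lemma~\ref{lem:box} with $q=Q$. Given $A$ and a cut
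$\mathsf T(x,c,b)$, split the outer part of $A$ into sets $B_\kappa$ according to
the top label at $x$. If all of them have $\Theta(B_\kappa)\le\Theta(A)/2$, we are
done. Otherwise fix $\kappa$ with $\Theta(B_\kappa)>\Theta(A)/2$. By
Lemma~\ref{lem:outer}, the first side of each test $\mathsf N(x,\kappa,l,|b|)$
contains $B_\kappa$, and their second sides cover the inner part of $A$. By
(\ref{eq:pajor}) applied to $\Theta$, the inner part is thus a union of $Q-1$ sets
$B$ with $\Theta(B)\le\Theta(A)/2$. Lemma~\ref{lem:box} and (\ref{eq:phi}), with
$$
p=\Big(\frac{L+\ln Q}{\ln Q}\Big)^{1/k},\qquad\lambda=3p\ln Q,
$$
now give (\ref{eq:a}).

If $\ln Q\le L$, then (\ref{eq:b}) follows from (\ref{eq:a}). Suppose that
$\ln Q>L$. Lemma~\ref{lem:labels} with $s=\log_2(4n/d)$ gives
$\ln|\mathcal K|\le CdL\ln Q$, so it suffices to cover the functions that follow a
given $\kappa$. Apply Lemma~\ref{lem:box} with
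$Z=\{(x_i,\kappa_i):i\in[n]\}$, $\Theta=\Phi$, $q=1$, $p=L^{1/k}$ and $\lambda=3p$.
The hypothesis holds by (\ref{eq:pajor}), and by (\ref{eq:phi}) the logarithm of
the number of boxes is at most $Cd\ln Q\,L^{1+1/k}$.

Let $a_i$ be the midpoints of the intervals of one box, and put
$a_i^+=\max\{a_i,0\}$. Let $g$ lie in the box and follow $\kappa$, and put
$Y_i=\Ds g_{\kappa_i}(x_i)$. Then $|Y_i-a_i|<\epsilon$, and $Y_i>-\tau$ by
(\ref{eq:star}). Hence $|Y_i-a_i^+|<\epsilon$. Finally, $|Y_i-a_i^+|$ is exactly
the $\ell_\infty$ distance from $\Ds g(x_i)$ to the vector equal to $a_i^+$ at
$\kappa_i$ and to $-a_i^+$ elsewhere. One ball per box is therefore enough.
\end{proof}

Taking $\tau=\gamma/(16k-7)$ and $\beta=\tau/8$ gives $\epsilon=\gamma/8$, and so a
bound on the covering number that appears in (\ref{eq:risk}).

\begin{corollary}\label{cor:proper}
If $\max\{1,\Ndim(\Dg\G,\gamma/(16k-7))\}\le d\le2m$, then
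$$
\ln\N^{(p)}(\gamma/4,\Ds\G,2m)\le C\,d\,\min\Big\{
(\ln Q)^{1-1/k}\ln^{1+1/k}\frac{2ekmQ}{d},\;
\ln Q\,\ln^{1+1/k}\frac{2ekm}{d}\Big\}.
$$
\end{corollary}

For $k=1$ this implies (\ref{eq:old}) up to a constant factor in the exponent, with
the scale $\gamma/9$ in place of $\gamma/24$ and with a single factor $\ln Q$. At
the scale $\gamma/25$, the exponent of $\ln m$ drops from $2$ to $3/2$. For nets
that need not be proper, Theorem~\ref{thm:cover} gives the exponent $4/3$ at the
original scales $\gamma/4$ and $\gamma/24$. For fixed $k$, the capacity term of
(\ref{eq:risk}) becomes $O\big(\sqrt{d\ln Q/m}\,(\ln m)^{1/2+1/(2k)}\big)$, in place
of $O\big(\sqrt{d/m}\,\ln(mQ)\big)$.

\section{Lower bounds on the metric entropy}
\label{sec:lower}

One might hope to take $1/k=0$ in Theorem~\ref{thm:cover} at some finite ratio
$\epsilon/\tau$. The following result on real-valued classes rules this out.

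\begin{theorem}\label{thm:lower}
For every integer $K\ge2$, there are arbitrarily large $n$, an integer $d\ge1$ and
a set $F\subset\{0,\dots,K\}^n$ such that:
\begin{enumerate}
\item[(i)] distinct elements of $F$ are at $\ell_\infty$ distance $K$;
\item[(ii)] $\fat_t(F)\le d$ for every $t>1/2$;
\item[(iii)] $\ln|F|\ge(d\ln n)^{1+42^{-K}}$.
\end{enumerate}
\end{theorem}

The elements of $F$ are indexed by the words of a code. Each coordinate reads only
a fraction of about $1/r$ of the word, which makes $\ln|F|$ of order $r\ln n$. The
task is to keep the dimension far below $r$. Two ideas come from our recollection
of the counterexample to the duality conjecture for metric entropy \cite{OAI26}:
comparing long words through short overlapping pieces, and grading closeness on a
geometric scale. A bound on the dimension in terms of the length of those pieces
would be useless here. We obtain a much smaller bound by means of a tournament and
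an averaging argument.

\begin{proof}
Let $\Lambda$ be a power of $2$, sufficiently large in terms of $K$, and put
\begin{gather*}
h=3^{K-1},\qquad\alpha=2^{-h-3},\qquad
\eta_l=\Lambda^{-14^l}\quad(0\le l\le K-1),\\
D=1/\eta_{K-1},\qquad r=\Lambda D,\qquad\rho=hrD,\qquad u=4^\rho,\qquad M=r^{h+2}.
\end{gather*}
Let $\mu$ be the law of a random set $v\subset[u]$ that contains each element
independently with probability $1/r$. For a family $\mathcal E$ of subsets of
$[u]$, let $\langle\mathcal E\rangle$ be the event that $v$ contains a member of
$\mathcal E$.

\medskip\noindent\emph{Step 1: the positions.}
We choose sets $v_1,\dots,v_M\subset[u]$. For $E\subset[u]$ and $H\subset[M]$,
write
$$
P_E=\{t\in[M]:E\subset v_t\},\qquad
G_H=\big\langle\{E:|E|\le h,\ P_E\subset H\}\big\rangle .
$$
Note that $P_{E\cup E'}=P_E\cap P_{E'}$. We claim that the $v_t$ can be chosen so
that
\begin{equation}\label{eq:positions}
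|P_{\{i\}}|\le2M/r\ \text{ for all }i\in[u],\qquad
\mu(G_H)\le1/2\ \text{ whenever }|H|<\alpha M .
\end{equation}

First let $\mathcal E$ be any family of sets of size at most $h$ with
$\mu\langle\mathcal E\rangle>1/2$. We show that some $r^h$ of its members, with
repetitions allowed, generate an event of probability at least $2\alpha$. Draw $v$
conditionally on $\langle\mathcal E\rangle$ and select a member $E\subset v$ of
$\mathcal E$. Then $\Pr(S\subset E)\le2r^{-|S|}$ for every $S$. Take independent
copies $E_1,\dots,E_{r^h}$ of $E$, and put
$$
W(v)=r^{-h}\sum_jr^{|E_j|}\,\mathbf 1_{\{E_j\subset v\}} .
$$
Then $\int W\,d\mu=1$ and
$\int W^2d\mu=r^{-2h}\sum_{j,j'}r^{|E_j\cap E_{j'}|}$. The diagonal terms
contribute at most $1$. For $j\ne j'$,
$$
\E\big[r^{|E_j\cap E_{j'}|}\,\big|\,E_j\big]
\le\sum_{S\subset E_j}r^{|S|}\Pr(S\subset E_{j'})\le2^{h+1}.
$$
So some choice of the $E_j$ has $\int W^2d\mu\le2^{h+2}$. By the Cauchy--Schwarz
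inequality, $\mu(W>0)\ge2\alpha$ for that choice.

Now draw $v_1,\dots,v_M$ independently from $\mu$. At most
$(u+1)^{hr^h}\le\exp(2h^2M/\Lambda)$ events are generated by $r^h$ sets of size at
most $h$. By Chernoff's bound, an event of probability at least $2\alpha$ contains
fewer than $\alpha M$ of the $v_t$ with probability at most $e^{-\alpha M/4}$. The
first condition in (\ref{eq:positions}) fails with probability at most
$ue^{-M/(3r)}$. For large $\Lambda$, we can fix the $v_t$ so that none of these
failures occurs. If $\mu(G_H)>1/2$, then at least $\alpha M$ indices $t$ satisfy
$v_t\in G_H$, and all of them belong to $H$. This proves (\ref{eq:positions}).

\medskip\noindent\emph{Step 2: the tournament.}
For $|H|<\alpha M$, let
$$
U_H=\big\{i\in[u]:\ \mu(v\notin G_H,\ v\cup\{i\}\in G_H)\ge1/D\big\}.
$$
The probability in this definition equals
$(r-1)\,\mu(v\in G_H,\ v\setminus\{i\}\notin G_H)$. A set $v\in G_H$ has at most
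$h$ elements whose removal takes it out of $G_H$. Summing over $i$ gives
$|U_H|\le hrD=\rho$.

There is a tournament on $[u]$ in which, for every set of at most $\rho$ vertices,
some vertex outside the set beats all of them. Indeed, as in \cite{Erd63}, a random
tournament fails with probability at most $u^\rho(1-2^{-\rho})^{u-\rho}<1$. Let
$i_H\notin U_H$ beat every element of $U_H$. Since two vertices cannot beat each
other,
\begin{equation}\label{eq:tournament}
\text{for all }H,H',\qquad i_{H'}\notin U_H\quad\text{or}\quad i_H\notin U_{H'} .
\end{equation}

\medskip\noindent\emph{Step 3: the class.}
For large $\Lambda$ we have $M\le2^r$. Let $X$ be the Reed--Solomon code formed by
evaluating the polynomials of degree less than $\alpha M$ at $M$ distinct points of
the field with $2^r$ elements. Then $|X|=2^{r\alpha M}$, and distinct words agree
in fewer than $\alpha M$ positions.

A \emph{coordinate} is a pair $j=(H,y)$, where $|H|<\alpha M$ and $y$ assigns a
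field element to each position in $P_{\{i_H\}}$. By (\ref{eq:positions}) there are
at most $2^M\cdot2^{2M}$ coordinates. We add coordinates on which all functions
vanish, so that $n=2^{3M}$. For $x\in X$, $j=(H,y)$ and $0\le l\le K-1$, let
$V_l(x,j)$ be the set of $v\notin G_H$ for which there is a set $E$ with
$$
i_H\in E\subset v\cup\{i_H\},\qquad|E|\le3^l,\qquad x=y\text{ on }P_E .
$$
Let $f_x(j)$ be the number of $l\in\{0,\dots,K-1\}$ with $\mu(V_l(x,j))<\eta_l$,
and let $F=\{f_x:x\in X\}$. Since $V_l$ increases and $\eta_l$ decreases with $l$,
\begin{equation}\label{eq:level}
f_x(j)\le l\iff\mu(V_l(x,j))\ge\eta_l\qquad(0\le l\le K-1).
\end{equation}

To prove (i), let $x\ne x'$, and let $H$ be the set of positions where they agree.
Let $y$ be the restriction of $x'$ to $P_{\{i_H\}}$, and put $j=(H,y)$. The choice
$E=\{i_H\}$ shows that $\mu(V_0(x',j))=1-\mu(G_H)\ge1/2$, so $f_{x'}(j)=0$. On the
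other hand, every $v\in V_{K-1}(x,j)$ satisfies $v\notin G_H$ and
$v\cup\{i_H\}\in G_H$. As $i_H\notin U_H$, this has probability less than
$1/D=\eta_{K-1}$. Hence $f_x(j)=K$.

\medskip\noindent\emph{Step 4: the dimension.}
Suppose that a set of coordinates is shattered with a margin $t>1/2$. Each of them
then has a \emph{level} $l\in\{0,\dots,K-2\}$ such that its low values are at most
$l$ and its high values are at least $l+2$. We show that fewer than $D$ of them
have the same level, which gives (ii) with $d=KD$.

Fix $l$ and write $\eta=\eta_l\le1/\Lambda$, so that $\eta_{l+1}=\eta^{14}$. Put
$N_0=2^{16}\eta^{-6}$. Then $D\ge\eta^{-14}\ge N_0$. Consider $N\ge N_0$ shattered
coordinates $j_a=(H_a,y_a)$, $a\in[N]$, of level $l$. Abbreviate $i_{H_a}$,
$U_{H_a}$, $G_{H_a}$ to $i_a$, $U_a$, $G_a$. By (\ref{eq:level}), for each
$\sigma\subset[N]$ there is $x_\sigma\in X$ with
$$
\mu(V_l(x_\sigma,j_a))\ge\eta\quad(a\in\sigma),\qquad
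\mu(V_{l+1}(x_\sigma,j_a))<\eta^{14}\quad(a\notin\sigma).
$$
Put $I_\sigma(v)=\{a\in\sigma:v\in V_l(x_\sigma,j_a)\}$. Call the ordered pair
$(a,b)$ \emph{admissible} if $i_b\notin U_a$. Draw $v\sim\mu$ and uniform sets
$\sigma,\sigma'\subset[N]$, independently. Define
$$
\Omega_{ab}=\{a,b\in I_\sigma(v),\ b\in I_{\sigma'}(v),\ a\notin\sigma'\},\qquad
\Sigma=\sum_{(a,b)\text{ admissible}}\Pr(\Omega_{ab}).
$$

We first bound $\Sigma$ from below. Let
$w_b(v)=\Pr_{\sigma'}(b\in I_{\sigma'}(v))$, whose mean is at least $\eta/2$. The
set $I'=\{b\in I_\sigma(v):w_b(v)\ge\eta/4\}$ then has expected size at least
$\eta N/4$. By (\ref{eq:tournament}), it contains at least $|I'|^2/2$ admissible
pairs, the diagonal included. Hence
$$
\sum_{(a,b)\text{ admissible}}
\E\big[\mathbf 1_{\{a,b\in I_\sigma(v)\}}\,w_b(v)\big]
\ge\frac\eta4\cdot\frac12\Big(\frac{\eta N}{4}\Big)^2=\frac{\eta^3N^2}{128}.
$$
For fixed $v$ and $b$, write
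$\Pr_{\sigma'}(b\in I_{\sigma'}(v),\,a\notin\sigma')=(w_b(v)+c_{ab}(v))/2$. Here
$c_{ab}(v)$ is the inner product of $\mathbf 1_{\{b\in I_{\sigma'}(v)\}}$ with the
sign $1-2\cdot\mathbf 1_{\{a\in\sigma'\}}$. These $N$ signs are orthonormal, so
$\sum_ac_{ab}(v)^2\le1$ and $\sum_a|c_{ab}(v)|\le\sqrt N$. Since $N\ge N_0$,
\begin{equation}\label{eq:sigma}
\Sigma\ge\frac{\eta^3N^2}{256}-\frac{N^{3/2}}{2}\ge\frac{\eta^3N^2}{512}.
\end{equation}

We next bound $\Sigma$ from above. On $\Omega_{ab}$, the definition of $V_l$
provides sets $E_1,E_2,E_3$ with
$$
x_{\sigma'}=y_b\text{ on }P_{E_1},\qquad x_\sigma=y_b\text{ on }P_{E_2},\qquad
x_\sigma=y_a\text{ on }P_{E_3}.
$$
Their union $E$ satisfies
\begin{equation}\label{eq:union}
i_a\in E\subset v\cup\{i_a,i_b\},\qquad|E|\le3^{l+1},\qquad
x_{\sigma'}=y_a\text{ on }P_E .
\end{equation}
Moreover $v\notin G_a$, and the set $V=V_{l+1}(x_{\sigma'},j_a)$ has
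$\mu(V)<\eta^{14}$ because $a\notin\sigma'$.

If all the $i_a$ are equal, then (\ref{eq:union}) gives $v\in V$. So
$\Sigma\le\eta^{14}N^2$, which contradicts (\ref{eq:sigma}). Subsets of shattered
sets are shattered, so in general each value occurs fewer than $N_0$ times among
the $i_a$.

Now suppose that $N=D$. The variable $\nu(v)=|\{b:i_b\in v\}|$ then satisfies
$$
\int\nu^2d\mu\le(D/r)^2+N_0D/r\le2N_0/\Lambda .
$$
Fix $a$ and $\sigma'\not\ni a$. On $\Omega_{ab}$, (\ref{eq:union}) shows that
$v\cup\{i_b\}$ belongs to $G_a$ or to $V$. For an admissible pair, the event
$\{v\notin G_a,\ v\cup\{i_b\}\in G_a\}$ has probability less than
$1/D\le\eta^{14}$. For the other case, note that $v\cup\{i_b\}$ has the law of $v$
conditioned on $i_b\in v$. The Cauchy--Schwarz inequality gives
$$
\sum_b\mu(v\cup\{i_b\}\in V)=r\int_V\nu\,d\mu
\le r\sqrt{2\eta^{14}N_0/\Lambda}=D\sqrt{2\eta^{14}N_0\Lambda}
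\le2^9\eta^{7/2}D .
$$
Summing over $a$ and averaging over $\sigma'$, we get
$\Sigma\le(\eta^{14}+2^9\eta^{7/2})D^2$. For large $\Lambda$ this contradicts
(\ref{eq:sigma}), and (ii) follows.

\medskip\noindent\emph{Step 5: the size.}
By (i), $|F|=2^{r\alpha M}$. With $n=2^{3M}$ and $d=KD$, this gives
$$
\frac{\ln|F|}{d\ln n}=\frac{\alpha\Lambda}{3K}.
$$
For large $\Lambda$,
$$
d\le\ln n\le3M=3\Lambda^{(14^{K-1}+1)(3^{K-1}+2)}\le3\Lambda^{4\cdot42^{K-1}} .
$$
Hence $(d\ln n)^{42^{-K}}\le9\Lambda^{8/42}\le\alpha\Lambda/(3K)$, which is (iii).
\end{proof}

After division by $K$, Theorem~\ref{thm:lower} shows that there are no constants
$C,c>0$ for which the sup-norm entropy at radius $\epsilon$ of every class
$F\subset[0,1]^n$ is at most $C\,\fat_{c\epsilon}(F)\ln(en/\epsilon)$. It also shows
that the constant in the $O(\ln n)$ bound of \cite{AMMSW26} must grow faster than
linearly in the dimension. The transfer to margin classifiers is direct.

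\begin{corollary}\label{cor:lower}
Let $Q\ge3$, $0<\tau\le\epsilon\le\gamma$ and $K=\lfloor\epsilon/\tau\rfloor+1$. For
arbitrarily large $n$, there are a class $\G$ and an integer
$d\ge\max\{1,\Ndim(\Dg\G,\tau)\}$ such that
$$
\ln\N(\epsilon,\Ds\G,n)\ge(d\ln n)^{1+42^{-K}} .
$$
\end{corollary}

\begin{proof}
For $f\in F$, put $\phi=\epsilon(2f/K-1)$ and
$g=(\phi,-\phi,-2\gamma,\dots,-2\gamma)$. Then
$\Dg g=(\phi,-\phi,-\gamma,\dots,-\gamma)$ and $\Ds g_1=\phi$. A Natarajan test with
two nonempty sides must use the labels $1$ and $2$. So the margin Natarajan
dimension equals $\fat_t(F)$ with $t=K\tau/(2\epsilon)>1/2$. Distinct functions are
at distance $2\epsilon$, so no open ball of radius $\epsilon$ contains two of them.
\end{proof}

A second obstruction is specific to the multi-class case, and does not weaken as
$\epsilon/\tau$ grows. It shows that the factor $(\ln Q)^{1-1/k}$ cannot be dropped
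from (\ref{eq:a}) for any $k\ge2$. In other words, the inequality of \cite{RV06}
does not carry over by substituting $nQ$ for $n$.

We use a result of Conlon, Fox, Lee and Sudakov \cite[Theorem~1.2]{CFLS15}. Join
two elements of $[N]^2$ when they share a row or a column. In an edge coloring of
this graph, a rectangle is \emph{alternating} if each of its two pairs of opposite
sides is monochromatic. There is a constant $c>0$ such that, for large $r$ and
$N\le2^{c(\log r)^{5/2}/\sqrt{\log\log r}}$, some coloring with $r$ colors has no
alternating rectangle.

\begin{theorem}\label{thm:grid}
For $Q=n\to\infty$, there are classes $\G$ with $\Ndim(\Dg\G,\tau)\le1$ for every
$\tau\in(0,\gamma]$, and
$$
\ln\N(\gamma/2,\Ds\G,n)\ge(\ln n)^{8/5-o(1)} .
$$
\end{theorem}

\begin{proof}
Let $N=\lfloor\sqrt n\rfloor$. Fix a coloring as above with
$\ln r=(\ln N)^{2/5+o(1)}$, and put $s=\lfloor\ln N/\ln r\rfloor$. The points are
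the $sN\le n$ pairs $(a,y)\in[s]\times[N]$, together with points at which all
functions vanish. For $x\in[N]^s$, define a label $f_x(a,y)$ as follows. If $x_a=y$,
the label is $1$. Otherwise it is the list formed by $x_a$ and, for each $b\ne a$,
the color of the edge
$$
\{(x_a,x_b),(y,x_b)\}\ \text{ if }a<b,\qquad
\{(x_b,x_a),(x_b,y)\}\ \text{ if }b<a .
$$
There are at most $Nr^{s-1}<Q$ lists, which we identify with labels in
$\{2,\dots,Q\}$. Let $g_x(a,y)$ equal $2\gamma$ in the components $1$ and
$f_x(a,y)$, and $0$ in the others. The first component of $\Ds g_x(a,y)$ is
$\gamma$ if $x_a=y$, and $0$ otherwise. The $N^s$ functions are therefore
$\gamma$-separated, which gives the entropy bound.

If a Natarajan test at $(a,y)$ has two nonempty sides, they are
$\{f_x(a,y)=1\}$ and $\{f_x(a,y)=l\}$ for some $l\ne1$. Suppose that two such tests
are shattered, at $(a,y)$ and $(a',y')$, with labels $l$ and $l'$. The pattern
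$(1,1)$ forces $a\ne a'$, say $a<a'$. Let $z\ne y$ and $z'\ne y'$ be the first
entries of $l$ and $l'$. The patterns $(l,l')$, $(l,1)$ and $(1,l')$ are realized
with $(x_a,x_{a'})$ equal to $(z,z')$, $(z,y')$ and $(y,z')$ respectively. Comparing
the two occurrences of $l$ shows that the edges $\{(z,z'),(y,z')\}$ and
$\{(z,y'),(y,y')\}$ have the same color. Comparing those of $l'$ shows the same for
$\{(z,z'),(z,y')\}$ and $\{(y,z'),(y,y')\}$. This is an alternating rectangle, a
contradiction.
\end{proof}

\section{Conclusions and future work}

The margin Natarajan dimension controls the fat-shattering dimension at the same
scale, at the optimal price of one factor $\ln Q$. The resulting Sauer lemma
improves the one in \cite{Gue07a} in its dependence on the number of categories, on
the sample size and on the scale. For fixed $Q$ and $\gamma/\tau$, and a large ratio
$K=\epsilon/\tau$, the best exponent $a$ in a bound of the form $O(d\ln^an)$
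satisfies
$$
1+e^{-O(K)}\le a\le1+O(1/K).
$$
It thus tends to $1$ without ever reaching it, and the same is true for real-valued
classes.

Three points remain unsettled. We have not determined the rate at which $a$ tends
to $1$. When $Q=n$, the best exponent is only known to lie between $8/5$ and $2$;
by the proof of Theorem~\ref{thm:grid}, any upper bound with an exponent below $2$
would give a quasi-polynomial bound for the grid Ramsey problem. Finally, we have
not optimized the absolute constants, so the gain over (\ref{eq:old}) is one of
order of magnitude and need not be visible on small samples.

\end{document}
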